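# Stability Profiles and Generalization: Optimal Bounds in Which Uniform Stability Is Paid Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

For an algorithm with uniform stability $\beta$ and a loss in $[0,M]$, the optimal bound on the generalization gap from $m$ examples is known to be of order $\beta\ln(1/\delta)+M\sqrt{\ln(1/\delta)/m}$. We show that the factor $\ln(1/\delta)$ need not multiply the uniform stability. We describe an algorithm by its *stability profile*, which bounds the total influence of the $r$ most influential examples for each $r$. If the profile has mean $\beta_1$, root mean square $\beta_2$ and maximum $\beta_\infty$, the stability term is of order $\beta_\infty+\beta_1\ln(1/\delta)$ for the empirical error and $\beta_2\sqrt{\ln(1/\delta)}+\beta_1\ln(1/\delta)$ for the leave-one-out error. We prove matching lower bounds for every profile. The upper bounds have explicit constants, keep Hoeffding's constant in the sampling term, and require stability only on subsamples of the observed training set.

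## 1. Introduction

When the same data serve to train a predictor and to assess it, the assessment can be trusted only if the predictor does not depend too much on those data. Bousquet and Elisseeff (2002) measured this dependence by the uniform stability $\beta$, the largest change of the loss that the removal of one example can cause. Their main result, Theorem 12, states that for a loss in $[0,M]$, with probability at least $1-\delta$,

$$R\le R_{emp}+2\beta+(4m\beta+M)\sqrt{\frac{\ln (1/\delta)}{2m}},$$

where $R$ is the risk and $R_{emp}$ the empirical error. A similar bound holds for the leave-one-out error $R_{loo}$. Write $p=\ln(3/\delta)$, and let $\lesssim$ hide absolute constants. A series of improvements has led to

$$|R-R_{emp}|\lesssim \beta p+M\sqrt{p/m}, \tag{1}$$

and no better order is possible if only $\beta$ and $M$ are known.

The number $\beta$ describes the most influential example. For many algorithms most examples have far less influence, although which ones matter depends on the sample and on the test point. We determine what this information is worth. We bound the influences by a profile with mean $\beta_1$, root mean square $\beta_2$ and maximum $\beta_\infty$, and prove

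$$|R-R_{emp}|\lesssim \beta_\infty+\beta_1p+M\sqrt{p/m},\qquad |R-R_{loo}|\lesssim \beta_2\sqrt p+\beta_1p+M\sqrt{p/m}. \tag{2}$$

A constant profile gives back (1). For every profile, both bounds are attained up to absolute constants, as long as they are below the trivial bound $M$. The bounds (2) can be smaller, by a power of $m$, than any valid bound that uses only one of $\beta_1$, $\beta_2$ and $\beta_\infty$.

The paper is organized as follows. Section 2 collects notation and tools, and Section 3 defines the profile. Section 4 contains the upper and lower bounds. Section 5 applies them to nearest neighbor votes and to support vector machines, and Section 6 compares them with bounds based on a single stability parameter.

### Previous work

Stability arguments go back to the study of local rules (Devroye and Wagner, 1979). The stability term of Bousquet and Elisseeff (2002) has order $\beta\sqrt{mp}$. Feldman and Vondrák (2018, 2019) reduced it to $\sqrt{M\beta p}$ and then to $\beta\ln m\,\ln(m/\delta)$. Bousquet, Klochkov and Zhivotovskiy (2020) obtained $\beta p\ln m$, and Nguyen-Cung and Nguyen (2026a) removed the last logarithm. Dewasurendra (2026) and Nguyen-Cung and Nguyen (2026b) proved that (1) is optimal.

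The last of these papers is the closest to ours. It replaces $M^2$ by a variance, and it replaces $\beta$ by the root mean square of worst-case sensitivities attached to the $m$ positions in the sample. For a symmetric algorithm these sensitivities are all equal, so the stability term remains $\beta p$.

Several relaxations of uniform stability have been studied. They include stability with high probability (Kutin and Niyogi, 2002), moment conditions (Abou-Moustafa and Szepesvári, 2019), and influences bounded by a fixed function of the removed example and the test point (Deng, He and Su, 2021). Averages over the removed example appear in Varma and Yoshida (2021) and in Soloff, Barber and Willett (2024). Measuring sensitivity on subsets of the observed data is familiar in differential privacy (Raskhodnikova and Smith, 2016).

From Nguyen-Cung and Nguyen (2026a) we take the idea of reading an exponential moment as an expected number of random fixed points. They bound this number on the discrete cube by a second moment computation, which uses the largest influence. We work with a Poisson process and impose a stronger fixed point condition, which at most one configuration can meet. The cost of strengthening the condition is then bounded by a correlation inequality and a maximal inequality. The form of (2) was suggested by the change of variables formula of Ramer (1974) for Gaussian measures, where injectivity of the map and the size of its determinant are separate matters.

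## 2. Preliminaries

### 2.1 Notations

The training set $S=(z_1,\dots,z_m)$ is drawn i.i.d. from a distribution $D$ on $\mathcal Z$. Like Bousquet and Elisseeff (2002), we take $\mathcal Z$ countable to avoid questions of measurability, and we consider deterministic algorithms that ignore the order of their input. An algorithm $A$ maps each sample $T$ of size at most $m$ to a hypothesis $A_T$. Throughout, $0\le \ell(A_T,z)\le M$.

A subsample $T\subset S$ is identified with its set of indices, and $T^{\setminus j}$ is $T$ without the example of index $j$. We write

$$R=\mathbb E_z[\ell(A_S,z)],\qquad R_{emp}=\frac1m\sum_{i=1}^m\ell(A_S,z_i),\qquad R_{loo}=\frac1m\sum_{i=1}^m\ell(A_{S^{\setminus i}},z_i).$$

A *profile* is a vector $b$ with $b_1\ge\dots\ge b_m\ge0$. We put

$$\beta_1(b)=\frac1m\sum_j b_j,\qquad \beta_2(b)=\Big(\frac1m\sum_j b_j^2\Big)^{1/2},\qquad \beta_\infty(b)=b_1 ,$$

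so that $\beta_1\le\beta_2\le\sqrt{\beta_1\beta_\infty}\le\beta_\infty$.

A family $\Delta$ of at most $m$ nonnegative numbers is *dominated* by $b$, written $\Delta\prec b$, if for every $r$ the sum of any $r$ of its members is at most $b_1+\dots+b_r$. This is weak majorization. If $\Delta\prec b$ and $\Delta'\prec b'$, then $\Delta+\Delta'\prec b+b'$.

### 2.2 Main Tools

We use three classical results. The first is due to Tomić and Weyl (see Marshall, Olkin and Arnold, 2011, Chapter 4).

**Theorem 1** *If $\Delta\prec b$ and $\phi$ is convex and nondecreasing on $[0,\infty)$ with $\phi(0)=0$, then $\sum_j\phi(\Delta_j)\le\sum_j\phi(b_j)$.*

**Theorem 2 (Harris, 1960)** *Let $t$ be a vector of independent real random variables. If $F_1,\dots,F_n$ are bounded, nonnegative and nondecreasing in each coordinate, then $\mathbb E\prod_iF_i(t)\ge\prod_i\mathbb E F_i(t)$.*

**Theorem 3 (Mecke's formula; see Last and Penrose, 2017, Chapter 4)** *Let $\Pi$ be a Poisson process whose intensity $\mu$ is $\sigma$-finite and has no atoms. For every measurable $F\ge0$,*

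$$\mathbb E\sum_{\xi}F(\xi,\Pi\setminus\xi)=\int\mathbb E[F(\xi,\Pi)]\,\mu^m(d\xi),$$

*where the sum is over ordered $m$-tuples of distinct points of $\Pi$.*

## 3. Defining the Stability Profile of a Learning Algorithm

The *influence* of the example $j\in T$ at the point $z$ is

$$\Delta_j(T,z)=|\ell(A_T,z)-\ell(A_{T^{\setminus j}},z)|.$$

Uniform stability $\beta$ means that $\Delta_j(S,z)\le\beta$ for all $S\in\mathcal Z^m$, all $j$ and all $z$. We keep track of the whole family of influences.

**Definition 4 (Stability Profile)** *Let $d\in\{1,\dots,m\}$. The algorithm $A$ has profile $b$ at $S$ to depth $d$ if*

$$(\Delta_j(T,z))_{j\in T}\prec b\qquad\text{for all } z\in\mathcal Z\text{ and all }T\subset S\text{ with }|T|>m-d .$$

The influential examples may change arbitrarily with $T$ and $z$. Nothing is assumed about training sets that are not contained in $S$.

**Remark 5** Suppose that, for the $T$ and $z$ of the definition,

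$$\max_{j\in T}\Delta_j(T,z)\le\beta\qquad\text{and}\qquad\frac1m\sum_{j\in T}\Delta_j(T,z)\le\bar\beta\le\beta .$$

Then $A$ has the profile $(\beta,\dots,\beta,u,0,\dots,0)$, where $0\le u\le\beta$ and the entries sum to $m\bar\beta$. It satisfies $\beta_1=\bar\beta$, $\beta_2\le\sqrt{\beta\bar\beta}$ and $\beta_\infty\le\beta$.

## 4. Generalization Bounds from the Stability Profile

We begin with a maximal inequality, proved in Appendix A. It has the same form as the bound of Kingman (1962) on the mean waiting time in a queue, but it applies to functions that need not be additive. For a nonnegative vector $t$ and an index set $J$, write $r_t(J)=\max_{j\in J}t_j$, with $r_t(\emptyset)=0$.

**Lemma 6** *Let $|I|\le m$ and let $g$ be a real function on the subsets of $I$ such that $(|g(T)-g(T^{\setminus j})|)_{j\in T}\prec b$ for all $T\subset I$. Put $L=\sum_jb_j$ and $V=\sum_jb_j^2$. If $(t_j)_{j\in I}$ are independent standard exponential variables and $a>2L$, then*

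$$\mathbb E\max_{T\subset I}\big\{g(T)-g(I)-a\,r_t(I\setminus T)\big\}\le\frac{V}{2(a-2L)} .$$

### 4.1 An Exponential Moment Inequality

If a function $f$ does not depend on the sample, the product $\prod_i\big(e^{f(z_i)}/\mathbb E_ze^{f(z)}\big)$ has expectation one. The next result extends this fact to functions learned from the sample. The sum of the influences only has to be below a constant, and the cost is then governed by the sum of their squares.

**Theorem 7** *Let $f(T,z)$ be symmetric in the sample $T$, with $|f|\le1/12$, and let $V\ge0$. Let $\mathcal G\subset\mathcal Z^m$. Suppose that for each $S\in\mathcal G$ there is a profile $b$ with $\sum_jb_j\le1/12$ and $\sum_jb_j^2\le V$ such that*

$$(|f(T,z)-f(T^{\setminus j},z)|)_{j\in T}\prec b\qquad\text{for all }T\subset S\text{ and all }z .$$

*Then*

$$\mathbb E_S\left[\mathbf 1_{\{S\in\mathcal G\}}\prod_{i=1}^m\frac{e^{f(S^{\setminus i},z_i)}}{\mathbb E_z\,e^{f(S,z)}}\right]\le\frac32\,e^{13mV}.$$

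**Proof** Write $f_i=f(S^{\setminus i},z_i)$. For $S\in\mathcal Z^m$ and $t\in[0,\infty)^m$, define

$$U_i(S,t)=\max_{T\subset S^{\setminus i}}\Big\{f_i-f(T,z_i)-\tfrac13r_t(S^{\setminus i}\setminus T)\Big\},$$

$$W_z(S,t)=\max_{T\subset S}\Big\{f(T,z)-f(S,z)-\tfrac13r_t(S\setminus T)\Big\}.$$

These functions take values in $[0,1/6]$. They are continuous and nonincreasing in $t$, and $U_i$ does not depend on $t_i$. The set

$$\mathcal C_S=\{t\in[0,\infty)^m:\ t_i\ge3U_i(S,t)\text{ for all }i\}$$

is therefore closed, is preserved when coordinates increase, and contains $[1/2,\infty)^m$.

Let $\Pi$ be a Poisson process on $\mathcal Z\times\mathbb R$ with intensity $\mu=D\otimes e^\tau d\tau$. This is the process behind Gumbel sampling (Maddison, Tarlow and Minka, 2014). Consider a tuple $\xi=((z_i,\tau_i))_{i\le m}$ with sample $S=(z_i)_{i\le m}$. For $\theta\in\mathbb R$, define the *slacks*

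$$t_i(\theta)=\theta-\tau_i+f_i .$$

The set of $\theta$ with $t(\theta)\in\mathcal C_S$ is a half-line $[\theta_\xi,\infty)$. For $\theta\ge\theta_\xi$, put

$$\Phi_{\xi,\theta}(z)=\theta+f(S,z)+W_z(S,t(\theta)).$$

Call an $m$-point subset $\xi$ of $\Pi$ *isolated* if every $(z,\tau)\in\Pi\setminus\xi$ satisfies $\tau>\Phi_{\xi,\theta_\xi}(z)$. Since $f$ is symmetric, this does not depend on the ordering of $\xi$.

*Step 1: at most one subset is isolated.* Suppose that $\xi\ne\xi'$ are both isolated, and let $T$ be the sample carried by $\xi\cap\xi'$. Both $\xi\setminus\xi'$ and $\xi'\setminus\xi$ are nonempty. Let $r$ be the largest slack of a point of $\xi\setminus\xi'$, computed in $\xi$ at $\theta_\xi$, and let $(z_i,\tau_i)$ attain it. Define $r'$ in the same way with the two sets exchanged.

The definitions of $U_i$ and $\mathcal C_S$ give $f_i-f(T,z_i)\le U_i+r/3\le2r/3$. Hence

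$$\tau_i=\theta_\xi-r+f_i\le\theta_\xi-r/3+f(T,z_i).$$

The point $(z_i,\tau_i)$ lies outside the isolated set $\xi'$. Using the same $T$ in the maximum that defines $W_{z_i}$ for $\xi'$, we get

$$\tau_i>\theta_{\xi'}-r'/3+f(T,z_i).$$

Thus $\theta_{\xi'}-r'/3<\theta_\xi-r/3$. Exchanging $\xi$ and $\xi'$ gives the opposite strict inequality, which is a contradiction.

*Step 2: the expected number of isolated subsets.* The region $\{(z,\tau):\tau\le\Phi_{\xi,\theta}(z)\}$ has $\mu$-measure $N_\xi(\theta)=\mathbb E_z\,e^{\Phi_{\xi,\theta}(z)}$. It contains no point of $\Pi$ with probability $e^{-N_\xi(\theta)}$. By Step 1 and Theorem 3,

$$\frac1{m!}\int e^{-N_\xi(\theta_\xi)}\,\mu^m(d\xi)\le1 .$$

Adding $h\ge0$ to all slacks decreases $W_z$ by an amount in $[0,h/3]$. Hence $e^{2h/3}\le N_\xi(\theta+h)/N_\xi(\theta)\le e^h$. It follows that $N_\xi$ is locally Lipschitz, tends to infinity, and satisfies $N_\xi'\ge\frac23N_\xi$ almost everywhere. Consequently

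$$e^{-N_\xi(\theta_\xi)}=\int_{\theta_\xi}^\infty N_\xi'e^{-N_\xi}\,d\theta\ge\frac23\int_{\theta_\xi}^\infty N_\xi\, e^{-N_\xi}\,d\theta .$$

We substitute this in the previous inequality and apply Tonelli's theorem. For fixed $S$ and $\theta$, we change variables from $\tau_i$ to $t_i=\theta-\tau_i+f_i$. The condition $\theta\ge\theta_\xi$ becomes $t\in\mathcal C_S$, and $\prod_ie^{\tau_i}d\tau_i$ becomes $e^{m\theta+\sum_if_i}\prod_ie^{-t_i}dt_i$. Moreover $N_\xi(\theta)=e^\theta Z$, where

$$Z=Z(S,t)=\mathbb E_z\,e^{f(S,z)+W_z(S,t)} .$$

Since $\int_{\mathbb R}e^{m\theta}\,e^\theta Z\exp(-e^\theta Z)\,d\theta=m!\,Z^{-m}$, we obtain

$$\mathbb E_S\Big[e^{\sum_if_i}\;\mathbb E_t\big[\mathbf 1_{\{t\in\mathcal C_S\}}Z(S,t)^{-m}\big]\Big]\le\frac32, \tag{3}$$

where $t_1,\dots,t_m$ are now independent standard exponential variables.

*Step 3: the inner expectation.* Fix $S\in\mathcal G$. Apply Lemma 6 with $a=1/3$, to $g=-f(\cdot,z_i)$ on $S^{\setminus i}$ and to $g=f(\cdot,z)$ on $S$. This gives $\mathbb E_tU_i\le3V$ and $\mathbb E_tW_z\le3V$. As $U_i$ is independent of $t_i$, Jensen's inequality yields

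$$\mathbb P_t[t_i\ge3U_i]=\mathbb E_t\,e^{-3U_i}\ge e^{-9V}.$$

On $[0,1/6]$ we have $e^w\le1+\frac43w$, so $\mathbb E_tZ\le(1+4V)\,\mathbb E_ze^{f(S,z)}$.

The $m$ indicators $\mathbf 1_{\{t_i\ge3U_i\}}$ and the function $Z^{-m}$ are bounded, nonnegative and nondecreasing in $t$. By Theorem 2 and Jensen's inequality,

$$\mathbb E_t\big[\mathbf 1_{\{t\in\mathcal C_S\}}Z^{-m}\big]\ge e^{-9mV}(\mathbb E_tZ)^{-m}\ge e^{-13mV}\big(\mathbb E_ze^{f(S,z)}\big)^{-m}.$$

Restricting the outer expectation in (3) to $\mathcal G$ completes the proof. ■

### 4.2 Exponential Bounds

We can now state the main result.

**Theorem 8** *Let $A$ be a learning algorithm with loss in $[0,M]$. Fix $d\in\{1,\dots,m\}$, numbers $\beta_1,\beta_2,\beta_\infty\ge0$ and $\delta\in(0,1)$, and put $p=\ln(3/\delta)$. Let $\mathcal G$ be the set of samples at which $A$ has, to depth $d$, some profile $b$ with $\beta_1(b)\le\beta_1$, $\beta_2(b)\le\beta_2$ and $\beta_\infty(b)\le\beta_\infty$. With probability at least $1-\delta$, either $S\notin\mathcal G$, or both*

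$$|R-R_{emp}|\le5\beta_\infty+16\beta_1p+M\sqrt{\frac p{2m}}+\frac{10Mp}d \tag{4}$$

*and*

$$|R-R_{loo}|\le8\beta_2\sqrt p+12\beta_1p+M\sqrt{\frac p{2m}}+\frac{10Mp}d . \tag{5}$$

*If $\mathcal G$ is further restricted to samples with $\operatorname{Var}_z[\ell(A_S,z)]\le v$, for a fixed $v$, the same holds with $M\sqrt{p/(2m)}$ replaced by $2\sqrt{vp/m}$.*

**Remark 9** The last term is of order $Mp/m$ when $d\ge m/2$, and of order at most $M\sqrt{p/m}$ as soon as $d\ge\sqrt{mp}$.

The theorem contains (1), even when uniform stability $\beta$ is assumed only at the size $m$. To see this, let $A'_T$ be the output of $A$ on $T$ padded to size $m$ with copies of a fixed example. Then $A'_S=A_S$, and a removal for $A'$ is a replacement for $A$. So $A'$ has the constant profile $2\beta$ to depth $m$ at every sample, and (4) applies.

**Proof of Theorem 8** We first remove the dependence on small subsamples. Let

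$$\varphi(n)=\min\Big\{1,\frac{(n+1-m+d)_+}d\Big\},\qquad h(T,z)=\varphi(|T|)\Big(\ell(A_T,z)-\frac M2\Big),\qquad\eta=\frac M{2d}.$$

Then $\varphi(m)=\varphi(m-1)=1$, and $\varphi(n-1)=0$ for $n\le m-d$. Also

$$|h(T,z)-h(T^{\setminus j},z)|\le\varphi(|T|-1)\,\Delta_j(T,z)+\eta .$$

If $S\in\mathcal G$ has profile $b$, these differences are dominated by $(b_j+\eta)_{j\le m}$ for *all* $T\subset S$. This new profile has mean at most $B_1=\beta_1+\eta$ and root mean square at most $B_2=\beta_2+\eta$.

Let $0<s\le1/(12B_1)$ and $f=\pm(s/m)h$. Then $|f|\le sM/(2m)\le s\eta\le1/12$, and Theorem 7 applies with $V=s^2B_2^2/m$. We have $\sum_if(S^{\setminus i},z_i)=\pm s(R_{loo}-M/2)$, and Hoeffding's lemma gives

$$m\ln\mathbb E_ze^{f(S,z)}\le\pm s\Big(R-\frac M2\Big)+\frac{s^2M^2}{8m}. \tag{6}$$

Hence

$$\mathbb E_S\big[\mathbf 1_{\{S\in\mathcal G\}}e^{\pm s(R_{loo}-R)}\big]\le\frac32e^{s^2w},\qquad w=\frac{M^2}{8m}+13B_2^2 .$$

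By Markov's inequality for both signs, the event that $S\in\mathcal G$ and $|R-R_{loo}|>sw+p/s$ has probability at most $3e^{-p}=\delta$. The choice $1/s=\sqrt{w/p}+12B_1$ gives

$$sw+\frac ps\le2\sqrt{wp}+12B_1p\le M\sqrt{\frac p{2m}}+8B_2\sqrt p+12B_1p .$$

Since $p\ge1$, the terms containing $\eta$ sum to at most $20\eta p=10Mp/d$. This proves (5).

We may assume $\beta_2\le\sqrt{\beta_1\beta_\infty}$, because lowering a larger $\beta_2$ to this value does not change $\mathcal G$. Then $8\beta_2\sqrt p\le4\beta_\infty+4\beta_1p$. On $\mathcal G$ we also have

$$|R_{emp}-R_{loo}|\le\frac1m\sum_i\Delta_i(S,z_i)\le\beta_\infty ,$$

and (4) follows.

For the last statement, use $e^x\le1+x+x^2$ for $|x|\le1$ in place of Hoeffding's lemma. This replaces $M^2/(8m)$ by $v/m$ in (6) and in $w$. ■

A union bound allows the profile to be chosen after seeing the data.

**Theorem 10** *Fix $d$ and $\delta$, and let $p=\ln\big(3(1+\lceil\log_2m\rceil)^2/\delta\big)$. For any learning algorithm, with probability at least $1-\delta$, every profile $b$ that it has at $S$ to depth $d$ satisfies*

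$$|R-R_{loo}|\le16\beta_2(b)\sqrt p+24\beta_1(b)p+M\sqrt{\frac p{2m}}+\frac{30Mp}d .$$

**Proof** Apply (5) to all pairs $\beta_1,\beta_2$ in the grid $\{M2^{-l}:0\le l\le\lceil\log_2m\rceil\}$, with $\beta_\infty=m\beta_1$, dividing $\delta$ equally among the pairs. The claim is trivial if $\beta_2(b)>M$. Otherwise round $\beta_1(b)$ and $\beta_2(b)$ up to the grid. This replaces each value $x$ by at most $2x+M/m$. ■

### 4.3 Lower Bounds for Every Profile

The next theorem shows that no other feature of a profile affects the order of the worst-case deviation. It is proved in Appendix B.

**Theorem 11** *There are absolute constants $c,C>0$ with the following property. Let $b$ be any profile with $b_1\le M$, and let $q$ be an integer with $1\le q\le m/16$. For each of the two inequalities*

$$R-R_{emp}\ge c\min\Big\{M,\ \beta_\infty(b)+\beta_1(b)q+M\sqrt{q/m}\Big\},$$

$$R-R_{loo}\ge c\min\Big\{M,\ \beta_2(b)\sqrt q+\beta_1(b)q+M\sqrt{q/m}\Big\},$$

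*there are a distribution and an algorithm for which the inequality holds with probability at least $e^{-Cq}$. The algorithm has loss in $[0,M]$ and has profile $b$ to depth $m$ at every sample.*

**Remark 12** The mean $\beta_1$ averages the influence over the removed example. Hypothesis stability (Bousquet and Elisseeff, 2002, Definition 3) averages it over the test point and the sample. We show in Appendix B that (4) is false, whatever the constants, if $\beta_1$ is replaced by the hypothesis stability, or even by the larger quantity $\sup_{T,j}\mathbb E_z\Delta_j(T,z)$.

## 5. Profiles of Stable Learning Algorithms

We consider real-valued classifiers with labels in $\{-1,1\}$ and the margin loss

$$\ell_\gamma(g,(x,y))=\min\{1,(1-yg(x)/\gamma)_+\}.$$

It lies in $[0,1]$, is $1/\gamma$-Lipschitz in $g(x)$, and bounds the classification loss from above. A superscript $\gamma$ marks errors measured with this loss.

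### 5.1 Local Rules

**Example 1 (Nearest neighbor votes)** Let $k\le m$, and let $A_T(x)$ be $1/k$ times the sum of the labels of the $k$ examples of $T$ nearest to $x$, in an arbitrary metric. All examples are used if $|T|<k$, and ties are broken by a fixed ordering of $\mathcal Z$.

For given $T$ and $x$, at most $k$ removals change the vote, each by at most $2/k$. So we may take a profile with $k$ entries equal to $2/(k\gamma)$ and the others zero. With $d=m$, inequality (5) becomes

$$|R^\gamma-R^\gamma_{loo}|\le\sqrt{\frac p{2m}}+\frac{16}\gamma\sqrt{\frac p{km}}+\frac{24p}{\gamma m}+\frac{10p}m .$$

At the natural scale of a vote, $\gamma=1/\sqrt k$, the right-hand side is $O(\sqrt{p/m})$ for all $p\le m/k$. This is the rate of an independent test set of size $m$. The stability term in (1) is of order $p/\sqrt k$.

### 5.2 Regularization in Hilbert Spaces

**Example 2 (Soft margin SVM)** Let $K$ be a kernel with $K(x,x)\le\kappa^2$. Let $A_T$ minimize

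$$\frac1m\sum_{j\in T}(1-y_jg(x_j))_++\lambda\|g\|_K^2 ,$$

and let $J(T)$ be the minimum value. As in Bousquet and Elisseeff (2002), the factor $1/m$ is kept for subsamples. Their bound on the uniform stability is $\beta=\kappa^2/(2\lambda m)$.

The optimality conditions give coefficients $\alpha_j\in[0,1]$ with

$$2\lambda mA_T=\sum_{j\in T}\alpha_jy_jK(x_j,\cdot),\qquad\alpha_j(1-y_jA_T(x_j))=(1-y_jA_T(x_j))_+ .$$

The objective for $T^{\setminus j}$ is $2\lambda$-strongly convex and has the subgradient $\alpha_jy_jK(x_j,\cdot)/m$ at $A_T$. This gives the standard estimate $\|A_T-A_{T^{\setminus j}}\|_K\le\alpha_j\kappa/(2\lambda m)$ (see Zhang, 2003). For $\gamma=1$ we thus have $\Delta_j(T,z)\le\alpha_j\beta$. The optimality conditions also give

$$\frac1m\sum_{j\in T}\alpha_j=\frac1m\sum_{j\in T}(1-y_jA_T(x_j))_++2\lambda\|A_T\|_K^2\le2J(T)\le2J(S).$$

Let $\rho=\min\{1,2J(S)\}$, which is known after a single training run. By Remark 5, the algorithm has a profile at $S$ to depth $m$ with $\beta_1\le\beta\rho$ and $\beta_2\le\beta\sqrt\rho$. Also $|R^1_{emp}-R^1_{loo}|\le\beta\rho$. With $p$ as in Theorem 10, the classification risk is, with probability at least $1-\delta$, at most

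$$R^1_{emp}+\frac{\kappa^2}{2\lambda m}\big(16\sqrt{\rho p}+25\rho p\big)+\sqrt{\frac p{2m}}+\frac{30p}m .$$

The confidence level enters the stability term only through the product $\rho p$.

## 6. Discussion

The gain in Theorem 8 comes from using two features of the profile together. Take $M=1$, let $p$ be of order $m^{1/3}$, and consider a profile with $m^{2/3}$ entries equal to $m^{-1/3}$ and the others zero. Then $\beta_\infty=m^{-1/3}$, $\beta_2=m^{-1/2}$ and $\beta_1=m^{-2/3}$. The table gives the best possible order of a bound on $|R-R_{loo}|$, with $d=m$, according to what is known about the profile.

| Known quantity | Best stability term | Order in the example |
|---|---|---|
| $\beta_\infty$ only | $\beta_\infty p$ | $1$ |
| $\beta_2$ only | $\beta_2p$ | $m^{-1/6}$ |
| $\beta_1$ only | $\sqrt{M\beta_1p}$ | $m^{-1/6}$ |
| the whole profile | $\beta_2\sqrt p+\beta_1p$ | $m^{-1/3}$ |

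The first two rows are optimal by Theorem 11 applied to constant profiles. The third is optimal by the same theorem applied to a profile with entries in $\{0,M\}$. In the last row, the stability term is no larger in order than the sampling term $\sqrt{p/m}$.

Our results have two restrictions. They concern real-valued losses and symmetric deterministic algorithms, whereas (1) is also known for Hilbert-valued quantities and without symmetry (Nguyen-Cung and Nguyen, 2026b). Also, to gain over (1) one must know the profile on subsamples, to a depth $d$ that makes $Mp/d$ small. We have not determined the least depth that suffices.

## 7. Conclusion

For every stability profile, we have determined up to absolute constants the worst-case deviation of the empirical and leave-one-out errors from the risk. The factor $\ln(1/\delta)$ multiplies the mean influence. The largest influence enters the bound for the empirical error once, with no confidence factor, and it does not appear in the bound for the leave-one-out error. Extensions to randomized algorithms and to vector-valued losses are natural next steps.

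## Appendix A. Proof of Lemma 6

For $J\subset I$ and $x\in\mathbb R$, define

$$X_J=\max_{T\subset J}\{g(T)-g(J)-a\,r_t(J\setminus T)\},\qquad G_J(x)=\mathbb E(X_J-x)_+,\qquad G=\max_{J\subset I}G_J .$$

Each $X_J$ is bounded and nonnegative. Hence $G$ is convex, nonincreasing and Lipschitz, it vanishes for large $x$, and $G(x)=G(0)-x$ for $x\le0$. Since $\mathbb EX_I\le G(0)$, it suffices to bound $G(0)$.

Fix $J$ and $x>0$, and let $F(t)=(X_J-x)_+$. This is a bounded Lipschitz function of $t$. Adding $h\ge0$ to every coordinate lowers each term with $T\ne J$ by $ah$, while the term $T=J$ stays at $0<x$. So $F$ becomes $(X_J-ah-x)_+$, and therefore $\sum_{j\in J}\partial_jF=-a\mathbf 1_{\{X_J>x\}}$ almost everywhere. Integration by parts against the exponential density gives $\mathbb E\,\partial_jF=\mathbb EF-\mathbb E[F|_{t_j=0}]$. Thus

$$a\,\mathbb P[X_J>x]=\sum_{j\in J}\big(\mathbb E[F|_{t_j=0}]-G_J(x)\big). \tag{7}$$

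Put $Y_j=X_{J^{\setminus j}}+g(J^{\setminus j})-g(J)$. When $t_j$ is set to zero, the terms of $X_J$ with $j\in T$ do not change, and the maximum of the other terms becomes $Y_j$. Hence $X_J|_{t_j=0}\le\max\{X_J,Y_j\}$, and

$$F|_{t_j=0}\le(Y_j-x)_++\mathbf 1_{\{X_J>x\}}(X_J-Y_j)_+ . \tag{8}$$

Let $T$ attain the maximum in $X_J$. If $j\notin T$, using $T$ in $X_{J^{\setminus j}}$ shows that $Y_j\ge X_J$. If $j\in T$, using $T^{\setminus j}$ shows that $Y_j\ge X_J-|g(T)-g(T^{\setminus j})|$. Consequently, for every $t$,

$$\sum_{j\in J}(X_J-Y_j)_+\le L. \tag{9}$$

With $\Delta_j=|g(J)-g(J^{\setminus j})|$, we also have $\mathbb E(Y_j-x)_+\le G(x-\Delta_j)$. Combining this with (7), (8) and (9) gives

$$(a-L)\,\mathbb P[X_J>x]\le\sum_{j\in J}\big(G(x-\Delta_j)-G_J(x)\big).$$

Now let $x>0$ be a point where $G$ is differentiable, and choose $J$ with $G_J(x)=G(x)$. The number $-\mathbb P[X_J>x]$ is a subgradient of $G_J$ at $x$. It is therefore a subgradient of $G$ at $x$, and so equals $G'(x)$. The function $u\mapsto G(x-u)-G(x)$ satisfies the hypotheses of Theorem 1. Hence, for almost every $x>0$,

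$$-(a-L)\,G'(x)\le\sum_{j=1}^m\big(G(x-b_j)-G(x)\big).$$

Integrating over $(0,\infty)$, we obtain

$$(a-L)\,G(0)\le\sum_{j=1}^m\int_{-b_j}^0G(x)\,dx=L\,G(0)+\frac V2 ,$$

which proves the lemma. ■

## Appendix B. Proof of Theorem 11

Any function of $(T,z)$ that is symmetric in $T$ and takes values in $[0,M]$ is the loss of a regression algorithm: treat $z$ as the input, set all labels to zero, and use the absolute loss. We therefore specify the loss directly. We write $\beta_1,\beta_2$ for $\beta_1(b),\beta_2(b)$ and give one construction for each term.

We use the following standard fact. Let $\epsilon_i$ be independent uniform signs. If there are $q$ disjoint groups of indices, each with $\sum w_i^2\ge u^2$, then

$$\mathbb P\Big[\sum_iw_i\epsilon_i\ge\frac{qu}2\Big]\ge\frac12\Big(\frac3{32}\Big)^q. \tag{10}$$

Indeed, the fourth moment of the sum over a group is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, that sum is at least $u/2$ with probability at least $3/32$. The sum over the remaining indices is nonnegative with probability at least $1/2$.

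**The sampling term.** Let $z$ be a uniform sign and let the loss be $M(1-z)/2$. All influences vanish, and both gaps equal $\frac M{2m}\sum_iz_i$. Apply (10) with groups of size $\lfloor m/q\rfloor\ge m/(2q)$. Both gaps are then at least $\frac M6\sqrt{q/m}$ with probability at least $\frac12(3/32)^q$.

**The term $\beta_\infty$.** Let $z$ be uniform on $2m$ points and let the loss be $b_1\mathbf 1_{\{z\text{ does not occur in }T\}}$. For given $T$ and $z$, at most one influence is nonzero, and it equals $b_1$. We always have $R-R_{emp}\ge b_1/2$.

**The term $\beta_1q$.** We apply a ramp to the most extreme of many features, an idea used by Dewasurendra (2026). Let $\gamma=\min\{\beta_1,M/q\}$, $0<\rho\le1/2$ and $n_0=\lceil2m/3\rceil$. Since $m\ge16q$, we have $n_0+q+1\le7m/8$.

Let $N$ be binomial with parameters $m$ and $\rho$, and put $\pi=\mathbb P[N>n_0]$. The ratio $\mathbb P[N=n+1]/\mathbb P[N=n]$ is at most $1/2$ for $n\ge n_0$, and at least $\rho/7$ for $n+1\le7m/8$. Hence

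$$\mathbb P[N=n_0+q+1]\ge(\rho/7)^q\,\pi/2 .$$

Let $z=(z^1,\dots,z^H)$ consist of $H=\lfloor1/\pi\rfloor$ independent Bernoulli variables of mean $\rho$, and let $N_u(T)=\sum_{j\in T}z_j^u$. Define

$$\ell(A_T,z)=M-\gamma\sum_{u=1}^Hz^u\min\Big\{q,\ \Big(N_u(T)-\max\big\{n_0,\max_{v\ne u}N_v(T)\big\}\Big)_+\Big\}.$$

At most one feature has a positive coefficient, so the loss lies in $[0,M]$. A removal lowers each count by zero or one. It therefore changes each coefficient by at most one, and it cannot move the positive coefficient from one feature to another. So the loss function changes by $0$ or by $\pm\gamma z^u$ for a single $u$. Any $r$ influences sum to at most $r\beta_1\le b_1+\dots+b_r$, and the algorithm has profile $b$.

Consider the event that one count $N_u(S)$ equals $n_0+q+1$ and all the others are at most $n_0$. Its probability is

$$H\,\mathbb P[N=n_0+q+1]\,(1-\pi)^{H-1}\ge\frac{(\rho/7)^q}{4e}.$$

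On this event the loss is $M-\gamma qz^u$, both for $T=S$ and for every $T=S^{\setminus i}$. Both gaps are thus at least $\gamma q(2/3-\rho)\ge\gamma q/6=\min\{M,\beta_1q\}/6$. For Theorem 11, take $\rho=1/2$.

For Remark 12, take instead $q\ge2$, $\rho=1/q$ and $\gamma=M/q$. The uniform stability is at most $M/q$, and $\mathbb E_z\Delta_j(T,z)\le M/q^2$ for all $T$ and $j$. Choose $\delta$ to be half of $(7q)^{-q}/(4e)$, so that $p=O(q\ln q)$, and take $d=m$. As $m\to\infty$, the modified right-hand side of (4) tends to a quantity of order $M(\ln q)/q$. Yet the gap is at least $M/6$ with probability greater than $\delta$. This is a contradiction for large $q$.

**The term $\beta_2\sqrt q$.** For $l\ge1$, let $\gamma_l=M2^{-l}$ and $k_l=\#\{j:b_j\ge2\gamma_l\}$. For each $j$ with $b_j>0$, let $l_j$ be the least $l\ge1$ with $2\gamma_l\le b_j$, so that $b_j\le4\gamma_{l_j}$. From now on, $l$ ranges over the finitely many distinct values of $l_j$. Then

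$$\sum_{l:\,k_l\ge j}\gamma_l\le b_j\ \text{ for all }j,\qquad\sum_l\gamma_lk_l\le m\beta_1,\qquad m\beta_2^2\le16\sum_l\gamma_l^2k_l . \tag{11}$$

Let $\Lambda=\{l:48\le k_l\le m/q\}$ and $\sigma^2=\frac1m\sum_{l\in\Lambda}\gamma_l^2k_l$. The levels with $k_l<48$ contribute at most $16M^2$ to $\sum_l\gamma_l^2k_l$. Those with $k_l>m/q$ contribute at most $\frac qm\sum_l(\gamma_lk_l)^2\le qm\beta_1^2$. Hence

$$\beta_2\sqrt q\le4\sigma\sqrt q+16M\sqrt{q/m}+4\beta_1q . \tag{12}$$

It remains to obtain a leave-one-out gap of order $\sigma\sqrt q$ when $\Lambda$ is nonempty.

For each $l\in\Lambda$, an example carries a uniform sign $y^l$ and a cell $c^l$ chosen uniformly among $H_l=\lceil2m/k_l\rceil$ cells. All these variables are independent. If fewer than $k_l$ examples of $T$ lie in the cell $c^l$ of $z$, set

$$h_l(T,z)=y^l\prod_{j\in T:\ c_j^l=c^l}y_j^l ,$$

and otherwise set $h_l(T,z)=0$. The loss is $\sum_{l\in\Lambda}\gamma_l(1-h_l)/2$, which lies in $[0,M]$. At most $k_l$ removals affect its $l$-th term, each by at most $\gamma_l$. By (11) and the additivity of domination, the algorithm has profile $b$.

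Let $n_{l,c}$ be the number of examples of $S$ in cell $c$ at level $l$, and let $\epsilon_{l,c}$ be the product of their signs. Then

$$R-R_{loo}=\frac1{2m}\sum_{l\in\Lambda}\sum_c\gamma_l\,n_{l,c}\,\mathbf 1_{\{n_{l,c}\le k_l\}}\,\epsilon_{l,c}.$$

Given the cells of all examples, the $\epsilon_{l,c}$ of the nonempty cells are independent uniform signs.

Call a cell *good* if $k_l/6\le n_{l,c}\le k_l$. The mean of $n_{l,c}$ lies in $[k_l/3,k_l/2]$ and is at least $16$. By Chebyshev's inequality, a cell is good with probability at least $3/4$. Call a level *good* if at least half of its cells are good. By Markov's inequality this has probability at least $1/2$. The share of $\sum_{l\in\Lambda}\gamma_l^2k_l$ carried by good levels therefore has mean at least $1/2$, and it is at least $1/4$ with probability at least $1/3$.

Condition on cells for which this last event holds. A good level has at least $m/k_l\ge q$ good cells. Divide them into $q$ groups of at least $m/(2qk_l)$ cells each, and merge corresponding groups across the good levels. In each merged group, the squared coefficients of the signs sum to at least

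$$\sum_{l\text{ good}}\frac m{2qk_l}\Big(\frac{\gamma_lk_l}{12m}\Big)^2\ge\frac{\sigma^2}{1152\,q}.$$

By (10), $R-R_{loo}\ge\sigma\sqrt q/68$ with unconditional probability at least $\frac16(3/32)^q$.

For the empirical error, take the best of the first three constructions. For the leave-one-out error, take the best of the first, third and fourth, and use (12). ■

## References

K. Abou-Moustafa and C. Szepesvári. An exponential Efron–Stein inequality for $L_q$ stable learning rules. In *Algorithmic Learning Theory*, 2019.

O. Bousquet and A. Elisseeff. Stability and generalization. *Journal of Machine Learning Research*, 2:499–526, 2002.

O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *Conference on Learning Theory*, 2020.

Z. Deng, H. He, and W. Su. Toward better generalization bounds with locally elastic stability. In *International Conference on Machine Learning*, 2021.

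L. Devroye and T. Wagner. Distribution-free inequalities for the deleted and holdout error estimates. *IEEE Transactions on Information Theory*, 25(2):202–207, 1979.

P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. In *Advances in Neural Information Processing Systems*, 2018.

V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In *Conference on Learning Theory*, 2019.

T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56:13–20, 1960.

J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.

S. Kutin and P. Niyogi. Almost-everywhere algorithmic stability and generalization error. In *Uncertainty in Artificial Intelligence*, 2002.

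G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

C. J. Maddison, D. Tarlow, and T. Minka. A\* sampling. In *Advances in Neural Information Processing Systems*, 2014.

A. W. Marshall, I. Olkin, and B. C. Arnold. *Inequalities: Theory of Majorization and Its Applications*. Springer, second edition, 2011.

T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026a.

T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: Concentration in Hilbert space. arXiv:2611.39677, 2026b.

R. Ramer. On nonlinear transformations of Gaussian measures. *Journal of Functional Analysis*, 15:166–187, 1974.

S. Raskhodnikova and A. Smith. Lipschitz extensions for node-private graph statistics and the generalized exponential mechanism. In *Foundations of Computer Science*, 2016.

J. A. Soloff, R. F. Barber, and R. Willett. Bagging provides assumption-free stability. *Journal of Machine Learning Research*, 25, 2024.

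N. Varma and Y. Yoshida. Average sensitivity of graph algorithms. In *Symposium on Discrete Algorithms*, 2021.

T. Zhang. Leave-one-out bounds for kernel methods. *Neural Computation*, 15(6):1397–1437, 2003.
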